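# FROM THREE CERTIFICATES TO ONE: A SHORT PROOF OF THE TOP-k INFORMATION LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How far apart can the top-$k$ coverages of two ideal classifiers be if their per-class score distributions and top-1 accuracies agree? Anonymous (2026) showed that the answer is $1/5$ for $k=2$ and $17/76$ for $k=3$, and that it tends to $1/4$. Their proof analyzes three potentials separately and needs an exact computer enumeration at rank three.

We give a short proof of the entire theorem that can be checked by hand. One potential, built from two lines and a cap, gives all three upper bounds by the same argument. The rows and columns of one $3\times3$ matrix give nonidentification at every rank and class count. An optional appendix uses the same potential to find the exact gap for every $k$.

## 1 INTRODUCTION

A classifier that hands its $k$ best labels to a reranker is useful only when the true label is among them. Whoever chooses $k$ may have nothing more than a report of top-1 accuracy and per-class score distributions. How much can such a report leave undetermined?

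Theorem 4.1 of Anonymous (2026), which we call the *source paper*, answers this question for true posterior probabilities. Its proof is the only earlier one we know. We reprove the theorem at full strength, without using any of that paper's lemmas. Table 1 compares the two arguments.

Table 1: **What each proof requires.**

| Claim | Source paper | This paper |
|---|---|---|
| Upper bound $1/4$ | Hinge potential (Section E.1) | Lemma 4.2 |
| Upper bound $1/5$ | Piecewise-quadratic potential with four branches; two-variable case analysis (Section C) | The same lemma |
| Upper bound $17/76$ | Potential with five branches; tail reductions and 87 machine-enumerated vertex evaluations (Section E.4) | The same lemma |
| Lower bounds | Five row types with polynomial multiplicities (Section E.3) | The same rows with one mixing weight |
| Nonidentification | 24 rows, a tuned mixture and an anchor lift (Section E.2) | One $3\times3$ matrix |

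**Why the proof shortens.** The hard step is to show that a residual is nonnegative on simplices of every dimension. If our potential is positive on at most $k$ coordinates, its cap settles this at once. Otherwise we bound the residual below by an affine function, which need only be tested on uniform vectors. Rank three then differs from the other cases by a single factorization.

## 2 RELATED WORK

**Sharp limits for per-class reports.** The theorem belongs to the source paper. We also take from it the strategy of bounding a residual, the multipliers $2/5$ and $6/19$, cyclic averaging, and the five row types of the lower bound. Our two lines, and the cap at rank three, occur among the branches of its potentials. What is new is that the remaining branches can be discarded and that the resulting potential has a short, uniform verification. The matrix example and the formula for every rank are also new.

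**Order statistics with given marginals.** Hinge representations of top-$k$ sums appear in Ogryczak & Tamir (2003). Rychlik (1993) and Lin et al. (2026) bound expected order statistics under unknown dependence. The problem here has two further constraints: each vector sums to one, and the mean maximum is prescribed.

**Mixtures of uniform vectors.** A decreasing probability vector is a mixture of uniform vectors on initial segments. This fact is classical; Huber (2021), for example, uses it to prove tail inequalities. Equation (7) gives the form we need.

## 3 POSTERIOR LAWS, REPORTS, AND COVERAGE

Let $\Delta_N$ be the probability simplex in $\mathbb R^N$, and let $F_k(q)$ be the sum of the $k$ largest coordinates of $q$. A *posterior law* is a Borel probability measure $\mu$ on $\Delta_N$. If $Q\sim\mu$ and the label is drawn from $Q$, then $Q$ is the true posterior and $\mathbb E_\mu Q$ is the prior. The top-$k$ coverage is
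$$R_k(\mu)=\mathbb E_\mu F_k(Q).$$

Two laws on $\Delta_N$ are *compatible* if they have the same $R_1$ and, for every $i$, the same distribution of $Q_i$. The worst-case ambiguity is
$$E_k=\sup\{|R_k(\mu)-R_k(\mu')| : N>k,\ \mu,\mu'\text{ compatible on }\Delta_N\}.$$
This is the quantity in Equation (7) of the source paper. We write $x^{[m]}$ for $m$ copies of $x$, and set $D=k^2+4k-2$ throughout.

## 4 SHARP LIMITS FROM ONE CERTIFICATE

**Theorem 4.1** (Anonymous, 2026).

***(i) Nonidentification.*** *Whenever $2\le k<N$, there are compatible, finitely supported laws on $\Delta_N$ with uniform prior and different values of $R_k$.*

***(ii) Bounds in all dimensions.*** *For every $k\ge2$,*
$$\frac14-\frac1{2(k^2+4k-2)}\le E_k\le\frac14 .$$
*Moreover, $E_2=1/5$ and $E_3=17/76$.*

***(iii) Large ranks.*** *$E_k\to1/4$ as $k\to\infty$.*

*The upper bounds cover all Borel laws, and finitely supported laws suffice for the lower bounds.*

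**Pooling the marginals.** The *pooled marginal* of $\mu$ is $\nu=\sum_i\mathrm{Law}_\mu(Q_i)$. For a finitely supported law, it records how many coordinates take each value, on average. Averaging $\mu$ over the $N$ cyclic shifts of the coordinates preserves every $R_k$, makes each marginal equal to $\nu/N$, and makes the prior uniform. Our constructions therefore need only match $\nu$ and $R_1$.

**Rows against columns.** Every row and every column of
$$\begin{pmatrix}5&7&0\\2&2&8\\5&3&4\end{pmatrix}\tag{1}$$
sums to 12. The row maxima are $7,8,5$ and the column maxima are $5,7,8$. However, the row minima sum to 5 and the column minima sum to 4. This will give part (i).

**Two lines and a cap.** Given $k$ and parameters $\beta,\gamma,c$, define
$$\ell_1(t)=t-\frac{\beta t+c}{k},\qquad \ell_2(t)=t-\frac{\beta t}{2}-\gamma,$$
$$g=\max\{0,\ell_1,\ell_2\},\qquad \phi(t)=\min\{(1-\beta)t,\ g(t)\}.$$
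The residual is
$$h(q)=F_k(q)-\beta F_1(q)-\sum_{i=1}^N\phi(q_i).\tag{2}$$

Table 2: **Parameters of the certificate.** In the first two rows, $\ell_2=\ell_1$.

| $k$ | $\beta$ | $\gamma$ | $c$ |
|---|---|---|---|
| any $k\ge2$ | $0$ | $1/(4k)$ | $1/4$ |
| $2$ | $2/5$ | $1/10$ | $1/5$ |
| $3$ | $6/19$ | $5/76$ | $17/76$ |

**Lemma 4.2** (Residual bound). *For each row of Table 2 and every $N>k$, we have $0\le h\le c$ on $\Delta_N$.*

Section A proves this, with two cases for each inequality.

**A matching family.** Section B mixes five vectors to obtain the lower bounds.

**Lemma 4.3** (Finite witnesses). *If $k\ge2$ and $4k$ divides $N$, there are compatible, finitely supported laws $\mu^+,\mu^-$ on $\Delta_N$ with*
$$R_k(\mu^+)-R_k(\mu^-)\ge\frac14-\frac1{2D}-\frac kN.$$

*Proof of Theorem 4.1.* For (i), send a row or column $(x,y,z)$ of (1) to
$$q=\frac{(x,\,y,\,z,\,4^{[k-2]},\,0^{[N-k-1]})}{4(k+1)}\in\Delta_N .$$
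The mean of $x,y,z$ is 4, so
$$F_1(q)=\frac{\max\{x,y,z\}}{4(k+1)},\qquad F_k(q)=1-\frac{\min\{x,y,z\}}{4(k+1)}.$$
A uniformly random row and a uniformly random column thus give laws with the same pooled marginal and the same $R_1$. Their values of $R_k$ differ by $1/(12(k+1))$. Cyclic averaging proves (i).

For (ii), compatible laws assign the same expectation to $\beta F_1(Q)+\sum_i\phi(Q_i)$. By (2) and Lemma 4.2,
$$|R_k(\mu)-R_k(\mu')|=|\mathbb E_\mu h-\mathbb E_{\mu'}h|\le c.$$
Hence $E_k\le1/4$, $E_2\le1/5$ and $E_3\le17/76$. Letting $N\to\infty$ in Lemma 4.3 gives $E_k\ge1/4-1/(2D)$, which equals $1/5$ at $k=2$ and $17/76$ at $k=3$. Part (iii) follows from (ii). □

## 5 CONCLUSION

The bounds $1/5$, $17/76$ and $1/4$ are instances of one elementary inequality. Capping the potential reduces its difficult half to a test on uniform vectors, and no enumeration remains. The method also reaches higher ranks: Section C determines every $E_k$, including $E_4=144/617$. The exact ambiguity at a fixed number of classes is not addressed here.

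## AI USE STATEMENT

This paper was written by an AI system. No code was run, and no step relies on machine computation.

## APPENDIX NAVIGATION

Block I proves the two lemmas and so completes the proof of Theorem 4.1. Block II goes beyond that theorem and can be skipped.

## BLOCK I: CORE PROOFS

## A PROOF OF THE RESIDUAL BOUND

Put $\kappa=\min\{\gamma,c/k\}$. Each row of Table 2 satisfies
$$c=\frac{k-\beta}{4k},\qquad \frac\beta2+(k-2)\gamma\le c,\tag{3}$$
and
$$\beta\le6\kappa.\tag{4}$$
We also have $g(0)=0$ and
$$g(1/j)\le\frac{k-\beta}{j^2}\qquad\text{for all integers }j\ge k.\tag{5}$$
To see (5), note that (3) gives
$$(k-\beta)t^2-\ell_1(t)=(k-\beta)\Big(t-\frac1{2k}\Big)^2\ge0.$$
The line $\ell_2$ differs from $\ell_1$ only in the last row of the table, where
$$(k-\beta)t^2-\ell_2(t)=\frac{(6t-1)(34t-5)}{76}.$$
This is negative only on $(5/34,1/6)\subset(1/7,1/6)$, which contains no reciprocal of an integer.

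By symmetry, assume from now on that $q_1\ge\dots\ge q_N$.

**Lower bound.** Suppose $g(q_i)>0$ for at most $k$ indices. The cap gives
$$\sum_i\phi(q_i)\le(1-\beta)F_k(q)\le F_k(q)-\beta F_1(q),$$
so $h(q)\ge0$.

Otherwise, for each $i$ choose a function $\lambda_i\in\{0,\ell_1,\ell_2\}$ with $\lambda_i(q_i)=g(q_i)$. At least $k+1$ of these functions are nonzero. Keeping them fixed, define the affine function
$$H(p)=p_1+\dots+p_k-\beta p_1-\sum_{i=1}^N\lambda_i(p_i).\tag{6}$$
Since $\phi\le g$, we have $h(q)\ge H(q)$. With $q_{N+1}=0$, the vector $q$ is the convex combination
$$q=\sum_{j=1}^N j(q_j-q_{j+1})\,u_j,\qquad u_j=\big((1/j)^{[j]},0^{[N-j]}\big).\tag{7}$$
It therefore suffices to show that $H(u_j)\ge0$ for every $j$.

For $j\ge k$, the inequalities $\lambda_i\le g$ and (5) give
$$H(u_j)\ge\frac{k-\beta}{j}-j\,g(1/j)\ge0.$$
For $j<k$, observe that every $\lambda_i$ has slope at most $1-\beta/k$, and every nonzero $\lambda_i$ has intercept at most $-\kappa$. Thus
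$$H(u_j)\ge(1-\beta)-\Big(1-\frac\beta k\Big)+(k+1)\kappa=(k+1)\kappa-\frac{k-1}{k}\beta.\tag{8}$$
By (4), this is at least $\beta(k-2)(k-3)/(6k)\ge0$.

**Upper bound.** Let $B(t)=t-\phi(t)$. Since $\phi\ge0$,
$$h(q)\le\big(B(q_1)-\beta q_1\big)+B(q_2)+\dots+B(q_k).\tag{9}$$
The two lines give two estimates:
$$B(t)\le\max\Big\{\beta t,\ \frac{\beta t+c}{k}\Big\},\qquad B(t)\le\max\Big\{\beta t,\ \frac{\beta t}{2}+\gamma\Big\}.\tag{10}$$
Put $m=(\beta q_2+c)/k$. The function $(\beta t+c)/k-\beta t$ is nonincreasing, so the first estimate yields
$$B(q_1)-\beta q_1\le\max\{0,\,m-\beta q_2\},\qquad B(q_i)\le\max\{\beta q_2,\,m\}\quad(i\ge2).$$

If $m\ge\beta q_2$, then (9) gives $h(q)\le km-\beta q_2=c$.

If $m<\beta q_2$, the first two terms of (9) total at most $\beta q_2\le\beta(q_1+q_2)/2$. For $i\ge3$ we have $q_i\le1/3$, so (4) gives
$$\beta q_i/2\le\gamma.\tag{11}$$
The second estimate in (10) now reads $B(q_i)\le\beta q_i/2+\gamma$. Summing and using (3), we get $h(q)\le\beta/2+(k-2)\gamma\le c$. This proves Lemma 4.2. □

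## B THE MATCHING FAMILY

Let $\langle x_1,\dots,x_r\rangle\in\Delta_N$ consist of the listed entries, then enough *fillers* $1/N$ to reach total mass one, then zeros. It is well defined when the listed entries are positive multiples of $1/N$ with sum at most one.

Set $a=(k+2)/(4k)$ and $b=1/(2k)$. For $0\le w\le k/D$, put $\zeta=\frac12-2w+\frac wk$. Since $k/D\le1/5$, we have $\zeta>0$. Identifying each vector with its point mass, define the probability laws
$$\mu^+=w\,\langle a,a,b^{[k-2]}\rangle+(1-w)\,\langle b^{[k]}\rangle,$$
$$\mu^-=2w\,\langle a\rangle+\Big(\frac12-\frac wk\Big)\langle b^{[2k]}\rangle+\zeta\,\langle\ \rangle .$$

**Equal pooled marginals.** Under either law, a vector has on average $2w$ entries equal to $a$ and $k-2w$ entries equal to $b$. The mean numbers of fillers then agree because every vector has mass one. The mean numbers of zeros agree because every vector has length $N$.

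**Equal top-1 accuracy.** Since $a>b>1/N$,
$$R_1(\mu^+)-R_1(\mu^-)=\frac b2-w\Big(a+b-\frac bk\Big)-\frac\zeta N=\frac{k-Dw}{4k^2}-\frac\zeta N .$$
This is positive at $w=0$ and negative at $w=k/D$. Choose $w$ between them so that it vanishes.

**The top-$k$ gap.** We have $2a+(k-2)b=1$, and fillers contribute at most $k/N$ to $F_k$. Hence
$$R_k(\mu^+)-R_k(\mu^-)\ge\frac{1+w}2-2wa-\frac12\Big(\frac12-\frac wk\Big)-\frac kN=\frac14-\frac w{2k}-\frac kN.$$
Now use $w\le k/D$ and average both laws over cyclic shifts. This proves Lemma 4.3. □

## BLOCK II: OPTIONAL EXTENSION

## C THE EXACT AMBIGUITY AT EVERY RANK

For integers $j\ge k\ge2$, define
$$M_j=(2k+1)j^2-2k(k-2)(j-2),\qquad e_j=\frac{j\,\big(kj-(k-2)^2\big)}{2M_j}.$$
The lower bound in Theorem 4.1 is $e_{2k}=1/4-1/(2D)$.

**Theorem C.1** (All ranks). *For every $k\ge2$, we have $E_k=\sup_{j\ge k}e_j$.*

*Proof.* At $k=2$ every $e_j$ equals $1/5$, so assume $k\ge3$.

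**Lower bound.** Fix $j\ge k$ and let $2kj$ divide $N$. Set
$$z=\frac1j,\qquad a=\frac{1-(k-2)z}{2}\ge z,\qquad b=\frac1{2k},\qquad \zeta=\frac12-w\Big(\frac32+(k-2)z\Big).$$
Let $w_*=j^2/M_j$. The inequality
$$M_j-3j^2-2(k-2)j=2j\big[(k-1)j-(k-2)(k+1)\big]+4k(k-2)>0$$
shows that $0<w_*<1/3$ and that $\zeta>0$ for $0\le w\le w_*$. For such $w$, take
$$\mu^+=w\,\langle a,a,z^{[k-2]}\rangle+(1-w)\,\langle b^{[k]}\rangle,$$
$$\mu^-=2w\,\langle a\rangle+w(k-2)z\,\langle z^{[j]}\rangle+\frac{1-w}2\,\langle b^{[2k]}\rangle+\zeta\,\langle\ \rangle.$$
The listed entries have equal mean counts, so the pooled marginals agree as in Section B. The top-1 difference is
$$\frac1{4k}-w\Big(a+(k-2)z^2+\frac1{4k}\Big)-\frac\zeta N=\frac{1-w/w_*}{4k}-\frac\zeta N.$$
It has a root in $(0,w_*)$, and this root tends to $w_*$ as $N\to\infty$. The corresponding top-$k$ difference tends to
$$\frac{1-w_*}{4}+w_*(k-2)z(1-kz)=e_j.$$
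Cyclic averaging gives $E_k\ge e_j$.

**Upper bound.** Use the potential of Section 4 with
$$c=\sup_{j\ge k}e_j,\qquad \beta=k(1-4c),\qquad \gamma=\frac{c-\beta/2}{k-2}.$$
Then (3) holds by definition. Since $e_{2k}\le c\le E_k\le1/4$, we obtain
$$0\le\beta\le\frac{2k}{D},\qquad \kappa\ge\frac{k+2}{4D}\ge\frac{k+2}{8k}\,\beta.\tag{12}$$
Condition (5) holds for $\ell_1$ as before. It holds for $\ell_2$ because
$$\frac{k-\beta}{j^2}-\ell_2(1/j)=\frac{M_j\,(c-e_j)}{(k-2)j^2}\ge0.$$

Section A used the remaining condition (4) only twice. The first use was to show that the right side of (8) is nonnegative. This now follows from (12) and $(k+1)(k+2)\ge8(k-1)$.

The second use was (11). If (11) fails for some $i\ge3$, then $\beta q_3/2>\gamma$, and (12) gives $q_3>(k+2)/(4k)$. In that case (10) gives $B(q_i)\le\beta q_i$ for $i\le3$. Using $B(q_i)\le q_i$ for the other terms of (9),
$$h(q)\le1-q_1-(1-\beta)(q_2+q_3)\le1-(3-2\beta)\frac{k+2}{4k}\le\frac14-\frac3{2k}+\frac{k+2}{D}.$$
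Since $k(k+2)\le D$, the last expression is at most $1/4-1/(2k)\le e_{2k}\le c$. Thus $0\le h\le c$ in all cases, and $E_k\le c$. □

**Rank four.** Here $M_j=9j^2-16j+32$ and $e_j=2j(j-1)/M_j$, so
$$\frac{144}{617}-e_j=\frac{2(j-9)(31j-256)}{617\,M_j}.$$
This is nonnegative at every integer $j\ge4$ and vanishes at $j=9$. Hence $E_4=144/617$, slightly above the lower bound $7/30$ of Theorem 4.1.
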